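# When Can Local Causal Structure Learning Stop? An Exact Rule in the Presence of Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential methods such as MMB-by-MMB (Xie et al., 2024) learn the edges around a target by opening one Markov blanket after another. We ask what the variables not yet reached can still change. Given the partial ancestral graph over the union of the opened blankets, we determine exactly which of its edges may be spurious. We also give a stop rule that is both necessary and sufficient and can be checked in polynomial time. The unexplored variables never create or remove a bidirected edge at the target. Once the blankets of the target and its neighbors are open, they can only select one of at most 1 + Δ(Δ−1) arrowhead patterns, where Δ is the maximum degree. In contrast, if the blankets are kept as separate marginals, deciding whether one may stop is coNP-hard, even for blankets of size five.

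## 1. Introduction

Many applications of causal discovery concern a single target variable. With latent variables, the identifiable answer consists of the edges at the target in the partial ancestral graph (PAG). Global methods such as FCI find these edges by learning the whole PAG (Spirtes et al., 2000; Zhang, 2008).

Xie et al. (2024) instead open the blanket of the target, then those of its neighbors, and so on. They identify local information that is globally valid, and they propose three conditions for stopping. This leaves a converse question: *when can the unexplored part of the graph still change the answer, and how?* Without an answer, we cannot tell whether an undetermined mark reflects Markov equivalence or an unfinished search.

Our contributions are the following.

1. We characterize the locally learned edges that are guaranteed to be real. Once the target's neighbors have been explored, we list exactly the arrowhead patterns that remain possible at the target.
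2. We give a polynomial-time stop rule that holds if and only if the local structure is determined by the opened blankets and the independence model on their union.
3. We prove that exact stopping is coNP-hard when each blanket is examined separately.

## 2. Related Works

**Local structure learning.** MB-by-MB (Wang et al., 2014) assumes causal sufficiency. Xie et al. (2024) allow latent variables, and Li et al. (2026) also allow selection bias. These works prove that certain local features are globally correct. Loranchet and Assaad (2025) study a local equivalence class of DAGs for PC-style exploration without latent variables.

**Markov equivalence.** Our proofs rely on Zhang (2008) and on the mark changes of Tian (2005) and Zhang and Spirtes (2005). The closure operator we use as a tool adapts induced-path convexity (Farber and Jamison, 1986). It is close in spirit to Zhang's tail rules, to criteria for definite ancestors (Mooij and Claassen, 2020), and to local background knowledge (Wang et al., 2023). The patterns in Theorem 2 are those of rooted chordal graphs (He et al., 2015). What we add is that unexplored variables can produce no others.

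**Overlapping marginals.** Tillman et al. (2008) and Triantafillou and Tsamardinos (2015) combine independence models on overlapping sets. Deciding whether a list of blankets is consistent with a DAG is NP-complete (see Li et al., 2019). In our hardness result, consistency is promised and only one mark at the target is in question.

We know of no earlier stop rule for blanket-by-blanket learning with latent variables that is proved necessary as well as sufficient.

## 3. Preliminaries

### 3.1. Graph Terminology and Notations

**Ancestral Graphs.** We use maximal ancestral graphs (MAGs) with directed and bidirected edges (Richardson and Spirtes, 2002). The marginal MAG of M on a set B is M[B]. Every vertex is its own ancestor, and a set is *ancestral* if it contains all its ancestors. A *district* is a connected component of the bidirected edges, and *spouses* are vertices joined by such an edge.

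A PAG shows the marks shared by all *members* of a Markov equivalence class, and has circles elsewhere. The symbol ∗ stands for any mark. A *circle component* is a connected component of the ∘–∘ edges, possibly a single vertex. A walk is *uncovered* if vertices two steps apart on it are distinct and non-adjacent. The set Up(y) of *possible ancestors* of y consists of y and the vertices having a path to y on which no arrowhead points backward.

**Markov Blanket.** The *core* of a set D in a MAG is the union C of the districts that meet D ∪ Ch(D). For D = {d}, the set C ∪ Pa(C) is MMB⁺(d), the Markov blanket of d together with d. Equivalent MAGs have the same blankets, but they may have different cores.

**Standard Assumption.** We assume the causal Markov and faithfulness conditions, no selection bias, and an independence oracle.

### 3.2. Problem Definition

Let T be the target, and let D ∋ T be the set of vertices whose blankets have been opened (the Donelist). Let B be the union of the sets MMB⁺(d) over d ∈ D. Let P be the PAG of the marginal independence model on B.

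**Definition 1 (Completion).** A *completion* is a MAG M on any finite superset of B such that every d ∈ D has its given blanket and M[B] is a member of P.

The true MAG is a completion, and so is every member of P. The *local structure* of a MAG consists of the edges at T in its PAG, with both marks.

**Goal.** Decide whether all completions have the same local structure, and describe how they can differ.

## 4. Exact Stopping Algorithm

**Basic idea.** An unexplored variable cannot have an edge into the core of D, because it would then belong to B. Its influence must enter B at one of the following vertices.

**Definition 2 (Gate).** A vertex w ∈ B∖D is a *gate* if P contains no walk

d ∗→ c₁ ↔ ⋯ ↔ c_k = w, with d ∈ D and k ≥ 1.

We trace the influence of the gates through P and stop when it reaches no circle on an edge at T. All proofs are in the appendix.

### 4.1. Principle of the Algorithm

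We answer three questions.

- **Q1.** Which edges of P are real?
- **Q2.** Which arrowheads can still appear on the edges at T?
- **Q3.** When is the local structure determined?

Non-adjacencies of P hold in every completion, and so do its non-circle marks on edges that survive. The first theorem says which edges must survive.

**Theorem 1 (Edges).**

- **S1.** An edge of P is present in every completion if and only if it has no arrowhead at a gate and does not join two gates.
- **S2.** If u ∈ B is not a gate, then P and the PAG of every completion have the same bidirected edges at u.

Taking D = {T}, the first blanket already reveals all bidirected edges at T in the global PAG.

**Example 1.** In the running example of Xie et al. (2024), take D = {V₅}. The gates are V₃, V₄, V₇ and V₁₂. The doubtful edges are V₃ ∘→ V₄ and V₇ ∘→ V₄, which are the two red edges in their Figure 3(b).

By S2, new arrowheads on edges at T can appear only on ∘–∘ edges. The next theorem answers Q2.

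**Theorem 2 (Single Entrance).** Let K be the circle component of T, let N be the set of neighbors of T in K, and suppose N ⊆ D. For each connected component Γ of K∖(N ∪ {T}), let ∂Γ be the set of its neighbors in N. Let 𝒮 consist of ∅ and the sets ∂Γ for which Γ contains a gate.

The PAGs of completions orient the edges between T and N in exactly the following ways, one for each S ∈ 𝒮:

- s → T for s ∈ S;
- T → v for v ∈ N∖S non-adjacent to some vertex of S;
- T ∘–∘ v for all other v ∈ N.

Each Γ contains a vertex at distance two from T, and all edges at D are real. Hence |𝒮| ≤ 1 + Δ(Δ−1), where Δ is the maximum degree of the true MAG. The bound does not depend on the size of the unexplored graph.

**Remark 1.** Tails behave differently. Let P consist of m ≥ 2 circle paths, each starting at a gate and ending in an edge ∘→ T. Giving two new parents to each gate in a chosen subset turns exactly the corresponding edges into → T. There are 2^m outcomes, however long the paths are.

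For Q3 we need a closure operator.

**Definition 3 (Hull).** A set A ⊆ B is *closed* if both conditions below hold.

- **H1.** If u → a is in P and a ∈ A, then u ∈ A.
- **H2.** P has no uncovered walk a ∗–∘ u₁ ∘–∘ ⋯ ∘–∘ u_k ∘–∗ a′ with k ≥ 1, a, a′ ∈ A, and all uᵢ ∉ A. The case a = a′ is included.

By passing to subwalks, H2 says that every walk of this form with both ends in A lies in A. Intersections of closed sets are therefore closed. We write hull(Z) for the smallest closed superset of Z.

Let Z(y) consist of y, the gates in Up(y), and all u such that u → w or u ∘→ w for one of these gates w.

**Theorem 3 (Exact Stop Rule).** All completions have the same local structure if and only if the following rule holds.

> **R∗.** For every edge x ∘–∗ y of P with T ∈ {x, y}, we have x ∉ hull(Z(y)).

In that case the local structure is the one shown in P.

An edge ∘–∘ is tested in both directions.

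**Example 2.** Take the DAG in which T and e are parents of both b and c, the vertices b and c are parents of g, and all five are parents of y. For D = {T}, the edges at T in P are T ∘→ b, T ∘→ c and T ∘→ y. Rule R3 of Xie et al. (2024), applied as in their Example 3, stops here.

The gates are e and g, so b, c ∈ Z(y). The walk b ←∘ T ∘→ c puts T in the hull, and R∗ fails. Indeed, an unexplored parent of g that is non-adjacent to everything else forces g → y. Since T is an ancestor of b or c in every member, and b → g and c → g are invariant, it also forces T → y.

### 4.2. Our Sequential Approach

**Algorithm 1.** *Input:* the target T and an independence oracle.

1. Set D = {T}.
2. Find the blanket of the newest vertex of D, update B, and learn P on B with a complete method such as FCI.
3. If R∗ holds, return the edges at T in P.
4. Otherwise choose an edge x ∘–∗ y violating R∗, add a gate in Up(y) to D, and go to step 2.

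**Theorem 4 (Correctness).** Algorithm 1 terminates and returns the true local structure. In every round before the last, two completions have different local structures.

**Remark 2.** The two completions need at most 4|B| vertices outside B, and they can be padded with isolated vertices. So R∗ remains necessary when the observed set O is known, provided |O∖B| ≥ 4|B|.

### 4.3. Complexity of Stopping

A violation of H1 or H2 can be found in O(|B|³) time by a search over ordered adjacent pairs. A hull takes at most |B| such searches, and there are at most |B| choices of y. Given P, rule R∗ can thus be checked in O(|B|⁵) time.

Learning P requires tests that involve several blankets at once, whereas MMB-by-MMB learns a separate structure on each blanket. Unless P = NP, no efficient exact rule exists for the separate structures.

**Theorem 5 (Separate Blankets).** Suppose we are given T, D, and, for each d ∈ D, the set MMB⁺(d) with all m-separations inside it. It is coNP-hard to decide whether all MAGs producing these data have the same local structure. This holds under the promise that the data come from a DAG in which T has one neighbor, D is a ball around T, and every opened blanket has at most five vertices.

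## 5. Conclusion and Further Work

The PAG over the union of the opened blankets shows, in polynomial time, whether further exploration can change the answer at the target. From separate blankets the same decision is coNP-hard.

Our optimality statement concerns the moment of stopping. We do not claim to optimize the order of exploration or the number of tests, and learning P may cost more tests than learning the blankets separately. Selection bias and finite samples are left open.

## References

- Farber, M. and Jamison, R. Convexity in graphs and hypergraphs. *SIAM J. Algebraic Discrete Methods*, 1986.
- He, Y., Jia, J., and Yu, B. Counting and exploring sizes of Markov equivalence classes of directed acyclic graphs. *JMLR*, 2015.
- Li, Y., Korb, K., and Allison, L. The complexity of morality. arXiv:1903.01707, 2019.
- Li, Z., Zhang, H., Wang, R., Cai, R., Zhang, K., and Xie, F. Local causal structure learning in the presence of latent variables and selection bias. arXiv:2607.19866, 2026.
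- Loranchet, T. and Assaad, C. Local Markov equivalence for PC-style local causal discovery and identification of controlled direct effects. arXiv:2505.02781, 2025.
- Mooij, J. and Claassen, T. Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. *UAI*, 2020.
- Richardson, T. and Spirtes, P. Ancestral graph Markov models. *Annals of Statistics*, 2002.
- Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search*. MIT Press, 2000.
- Tian, J. Generating Markov equivalent maximal ancestral graphs by single edge replacement. *UAI*, 2005.
- Tillman, R., Danks, D., and Glymour, C. Integrating locally learned causal structures with overlapping variables. *NIPS*, 2008.
- Triantafillou, S. and Tsamardinos, I. Constraint-based causal discovery from multiple interventions over overlapping variable sets. *JMLR*, 2015.
- Verma, T. and Pearl, J. Equivalence and synthesis of causal models. *UAI*, 1990.
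- Wang, C., Zhou, Y., Zhao, Q., and Geng, Z. Discovering and orienting the edges connected to a target variable in a DAG via a sequential local learning approach. *Computational Statistics & Data Analysis*, 2014.
- Wang, T.-Z., Qin, T., and Zhou, Z.-H. Sound and complete causal identification with latent variables given local background knowledge. *Artificial Intelligence*, 2023.
- Xie, F., Li, Z., Wu, P., Zeng, Y., Liu, C., and Geng, Z. Local causal structure learning in the presence of latent variables. *ICML*, 2024.
- Zhang, J. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 2008.
- Zhang, J. and Spirtes, P. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*, 2005.

## A. Known Results

**Fact 1** (Richardson and Spirtes, 2002). Two vertices are adjacent in M[B] exactly when M has an *inducing path* between them. This is a path whose interior non-colliders lie outside B and whose colliders are ancestors of an endpoint. The graph M[B] preserves m-separation and ancestry on B. An ancestral graph is maximal exactly when no non-adjacent vertices are joined by an inducing path with only colliders in its interior.

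The m-separations on B are also those of the latent projection onto B (Verma and Pearl, 1990).

**Fact 2** (Zhang, 2008). In a PAG, a ∗→ b ∘–∗ c implies a ∗→ c. Circle components are chordal. Replacing ∘→ by →, and orienting each circle component acyclically without V-structures, gives a member.

We call these members *canonical*. They are exactly the members whose bidirected edges are all invariant.

We also use two standard properties of chordal graphs. Any clique, in any order, begins a *perfect ordering*, in which the earlier neighbors of each vertex form a clique. Orienting along it creates no V-structure. Moreover, a connected DAG without V-structures has a unique source, its *root*, which is an ancestor of all its vertices.

**Fact 3** (Tian, 2005, Theorem 3). Exchanging u → v and u ↔ v in a MAG, in either direction, gives an equivalent MAG exactly when:

- **L1.** There is no directed path from u to v with two or more edges.
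- **L2.** Each parent of u is a parent of v, and each spouse of u other than v is a parent or spouse of v.
- **L3.** There is no path z ∗→ q₁ ↔ ⋯ ↔ q_r ↔ u, r ≥ 1, with every qᵢ a parent of v and with z ≠ v non-adjacent to v.

We call such a change *legal*.

**Fact 4** (Zhang and Spirtes, 2005, Proposition 2, Theorems 1–2, and the discussion after Theorem 3). Every member can be made canonical by legal changes that turn bidirected edges into directed ones. Any two canonical members are connected by legal changes that touch only edges on which they differ.

## B. Proofs

### B.1. Gates, Cores, and Completions

**Lemma 1.** If a ∗→ b is in P and b lies in the circle component K, then a ∉ K and a ∗→ b′ for all b′ ∈ K. If one of these edges is bidirected, all are.

*Proof.* Apply Fact 2 along circle paths from b. If a were in K, this would put an arrowhead on a circle edge at a. Next suppose a ↔ b ∘–∘ b′ and the edge a ∗→ b′ is not bidirected. A canonical member with b′ → b would contain a → b′ → b ↔ a, which is not ancestral. ∎

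**Lemma 2.**

(a) If a completion M has core C, then M and M[B] have the same edges into C and the same edges at D.

(b) If a circle component K contains a gate, every vertex of K∖D is a gate.

(c) The core of a canonical member G of P contains every non-gate. It contains no gate without a parent in D.

*Proof.* (a) Edges of M within B persist in M[B]. Conversely, take an edge between c ∈ C and u in M[B], and an inducing path for it.

If the edge is into c, so is the path. Otherwise, following the path from c to its first collider or to u would show that c is an ancestor of u. If instead c ∈ D, the path starts with an edge into c or into a child of c. In both cases its first edge is into C.

Parents and spouses of C lie in B, and interior vertices in B are colliders. Walking from c, we find that every interior vertex is a collider in C. By maximality, c and u are adjacent in M.

(b) By Lemma 1, a walk as in Definition 2 that ends in K can be redirected to end at any vertex of K.

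(c) The first claim is immediate. If a gate w is in the core, G has a walk d ∗→ c₁ ↔ ⋯ ↔ c_k = w with d ∈ D. Its bidirected edges are in P, so its first edge must be d ∘–∘ c₁ in P. If k ≥ 2, Lemma 1 gives d ↔ c₂, and w is not a gate. So k = 1 and d is a parent of w. ∎

In particular, a gate that is the root of its circle component lies outside the core.

**Lemma 3 (Lifting).** Let M be a completion that is canonical for its own PAG, with core C. There is a canonical member G of P with core C and the same edges into C as M. Any sequence of legal changes starting from G, on edges with both ends in C, is also legal starting from M.

We call G a *companion* of M.

*Proof.* Consider MAGs M′ and G′ in which C is a union of districts and the edges into C agree. For an edge between u, v ∈ C, we claim that L2 and L3 pass from G′ to M′.

This is clear for L2. A path violating L3 in M′ consists of edges into C, so it is also in G′, as are the edges qᵢ → v. If z and v were adjacent in G′, their edge could not be into v. Then q₁ → v → z ∗→ q₁ would contradict ancestrality. So the path violates L3 in G′ too.

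Use Fact 4 to turn M[B] into a canonical member G. Suppose some change touches C. By Lemma 2(a) and the claim, the first such change would be legal in M, since L1 is automatic for a bidirected edge. But the bidirected edges of M are invariant. So no change touches C, and G has the stated edges and core.

Now make the same changes inside C in both graphs, obtaining M′ and G′. It remains to transfer L1. Cut a directed path from u to v in M′ at its vertices in B. A segment ending in C is a single edge, which G′ shares. A segment from b to f ∈ B∖C is unchanged from M and is an inducing path. Hence b → f is in M[B], in G, and in G′. A path with at least two edges has at least two segments, so it gives a violation of L1 in G′. ∎

**Lemma 4 (Extensions).** Let G be a canonical member of P and let f lie outside its core. Each operation below, using new vertices, gives a completion.

- **E1.** Replace one edge b → f by b → o → f.
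- **E2.** Replace every bidirected edge u ↔ v in the district of f by its own fork u ← o → v.
- **E3.** *Anchor* f: for i = 1, 2, add αᵢ → oᵢ → f, and add b → oᵢ for every parent b of f in G. Several vertices may be anchored at once.

After E3, every equivalent MAG retains each uncovered directed path of G that starts at f. It also has every parent of f in G as an ancestor of f.

*Proof.* The operations preserve acyclicity and ancestry on B, and they add no bidirected edge. So the result is ancestral.

Consider an inducing path between u and v with a nonempty interior consisting of colliders. If u were an ancestor of v, the last collider would be an ancestor of v, contradicting its arrowhead. So neither end is an ancestor of the other. The first collider must be an ancestor of v, so the first edge is bidirected, and likewise the last. The path is therefore an inducing path of G in an unaltered district. Its ends are joined in G by a bidirected edge, which is still present. This proves maximality.

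The latent projection onto B is G. Edges into the core and edges at D are unchanged, so the blankets of D are unchanged.

After E3, the V-structure o₁ → f ← o₂ gives an invariant arrowhead at f. Since o₁ is non-adjacent to the children of f, this arrowhead propagates along every uncovered directed path from f.

Let b be a parent of f in G. The V-structure αᵢ → oᵢ ← b and the unshielded non-collider (αᵢ, oᵢ, f) force oᵢ → f. The unshielded non-collider (o₁, b, o₂) makes b a parent of o₁ or o₂ in every equivalent MAG. ∎

### B.2. Closed Sets

For a closed set A, a *piece* is a connected component L of the ∘–∘ edges on B∖A. Put

S_L = {a ∈ A : u ∘–∗ a for some u ∈ L}.

Every edge between L and S_L has a circle at its end in L. A tail there is excluded by H1, and an arrowhead by Lemma 1.

**Lemma 5.**

(a) An ancestral set of any member of P is closed.

(b) Let A be closed and G canonical. Legal changes transform G into a member in which A is ancestral and every edge a ∘–∘ u of P with a ∈ A, u ∉ A is directed a → u. Every edge touched is an edge u → v of G with u ∉ A and with u, v possible ancestors of A.

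*Proof.* (a) H1 is clear. On a walk violating H2, the first edge would be into u₁, and every uᵢ is an unshielded non-collider. This gives u₁ → ⋯ → u_k → a′, so u_k ∈ A, a contradiction.

(b) *Step 1: reorient the pieces.* The set S_L is a clique, since a shortest path through L between two non-adjacent vertices of S_L would violate H2.

The skeleton on L ∪ S_L is chordal. Indeed, a chordless cycle of length at least four cannot lie in L, so it meets S_L in one vertex or in two adjacent vertices. Its part through L then violates H2.

For each piece with S_L ≠ ∅, take a perfect ordering of L ∪ S_L beginning with S_L. Orient the circle edges meeting L along this ordering. Within each circle component, all parent sets are still cliques, and no edge points from a piece into A. The result G₁ is therefore canonical, and Fact 4 reaches it from G.

*Step 2: remove the directed edges entering A.* Call u → a in G₁ a *cut edge* if u ∉ A and a ∈ A. By H1 and Step 1, it is u ∘→ a in P. Fix a topological order of G₁. Make the cut edges bidirected in decreasing order of u and, for fixed u, in increasing order of a. We check that the change to u → a is legal in the current member H.

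*L1.* Consider another directed path from u to a. If its second vertex is in A, its first edge is a cut edge that has already been changed. Otherwise it contains a cut edge whose tail comes after u, which has also been changed. Both cases are impossible.

*L2.* Let p → u be in H. If its arrowhead is in P, then p is adjacent to a by Fact 2. Otherwise p ∘–∘ u, and p and a are adjacent because both are earlier neighbors of u in Step 1. Since G₁ contains p → u → a, it contains p → a. This edge is still directed because p precedes u.

Let s ↔ u be in H. If this edge is in G₁, it is in P, and Fact 2 gives s ∗→ a. Otherwise s lies in S_L for the piece L containing u, and s precedes a. Since S_L is a clique, again s ∗→ a.

*L3.* Take a violating path z, q₁, …, q_r, q_{r+1} = u with r minimal. We show that its arrowheads at q₁, …, q_r are all in P.

None was created in Step 2. If one at qᵢ had been, all cut edges out of qᵢ would already be bidirected, including qᵢ → a. The only remaining possibility is z ∘–∘ q₁ in P. Then q₂ ∗→ z by Fact 2. The edge q₂ → z would give q₂ → z → q₁ ↔ q₂, so q₂ ↔ z in H. This contradicts minimality if r ≥ 2, and L2 if r = 1.

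Let S separate z from a. In H, the paths (z, q₁, …, qᵢ, a) show by induction that q₁, …, q_r, u ∈ S. In every member, q₁, …, q_r are colliders on the path from z to u. To block (z, …, q_r, a) and (z, …, q_r, u, a), every member must have q_r → a and must have u as a non-collider between q_r and a. So u is an ancestor of a in every member, contradicting u ∘→ a.

After Step 2, no directed edge enters A. The description of the touched edges follows from the construction. ∎

### B.3. Proof of Theorem 1

Replace a given completion by a canonical equivalent M, with core C and companion G.

**S1.** Consider an edge satisfying the condition. If it has an arrowhead in P, it is into C by Lemma 2(c). If it is ∘–∘, then either both ends are non-gates, or one end is a gate and the other is in D by Lemma 2(b). In each case it is an edge into C in G, so it is in M.

Conversely, if the edge has an arrowhead at a gate v, choose a canonical member in which v is a root. If it is u ∘–∘ v with both ends gates, use a perfect ordering beginning with u, v. In either case v is outside the core, and E1 or E2 removes the edge.

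**S2.** The graphs M and G have the same bidirected edges at u ∈ C. Both are canonical, so these are the bidirected edges at u in their PAGs. ∎

### B.4. Proof of Theorem 2

Let Q be the PAG of a completion, and put S = {s ∈ N : s ∗→ T in Q}. We write Pa_K for parents within K. Below, M is a canonical member of Q with core C and companion G. By Fact 4 and Lemma 3, any canonical reorientation of G inside C lifts to a member of Q.

*Claim.* If u → v in G, with u ∈ D, u, v ∈ K and Pa_K(u) ⊆ Pa_K(v), then some member of Q contains v → u.

In a DAG without V-structures, if p → t and q is an ancestor of t but not of p, then p → q. This follows by walking backward from t to q. Let U be the set of vertices on directed paths in K from u to v. The observation has three consequences:

- u is a parent of every other vertex of U, so U ⊆ C;
- every vertex of Pa_K(u), being a parent of v, is a parent of all of U;
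- every parent in K∖U of a vertex of U is a parent of u.

No directed path in K leaves U and returns. Reorienting U by a perfect ordering that begins with v thus gives a canonical member. This proves the claim.

*The pattern is determined by S.* No edge between T and N is bidirected in Q, by Theorem 1. Suppose one is u ∘→ v. Choose M with u the root of its circle component in Q. Fact 2 and ancestrality give Pa(u) ⊆ Pa(v) in M, hence in G. The claim then contradicts the arrowhead at v. So each of these edges is directed or ∘–∘.

Now choose M with T the root of its circle component in Q, so that Pa_K(T) = S in G. In particular, S is a clique. Let v ∈ N∖S. If v is non-adjacent to some s ∈ S, the unshielded non-collider (s, T, v) forces T → v. Otherwise S ⊆ Pa_K(v), and the claim gives T ∘–∘ v.

*The set S lies in 𝒮.* Assume S ≠ ∅. Each ∂Γ is a clique, since otherwise a shortest path through Γ would close a chordless cycle with T.

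For every Γ without a gate, reorient the circle edges meeting Γ by a perfect ordering of Γ ∪ ∂Γ beginning with ∂Γ. These changes lie inside C. They give a canonical member G′ in which Pa_K(T) is still S.

Let s be the last vertex of S in G′. If Pa_K(s) = S∖{s}, reversing s → T gives another canonical member and lifts to Q, contradicting s ∈ S. So s has a parent p ∈ K∖S. This p is non-adjacent to T, since otherwise it would be a parent of T. Hence p lies in some Γ. That Γ contains a gate, because no edge of G′ within K leaves a component without one.

All parents of s in K are adjacent, so S ⊆ ∂Γ. Suppose v ∈ ∂Γ∖S. The edge T → v, followed by a shortest path through Γ to p, is an uncovered path and is therefore directed. Together with p → s → T it forms a cycle. Hence S = ∂Γ.

*Every S ∈ 𝒮 occurs.* Members of P give S = ∅. For S = ∂Γ, choose a gate w ∈ Γ and a perfect ordering of Γ ∪ ∂Γ beginning with w. Append the other vertices of K as in a perfect ordering of K∖Γ that begins with ∂Γ and then T. In the resulting canonical member, Pa_K(T) = ∂Γ.

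Anchor w. For each s ∈ ∂Γ, a shortest path from w through Γ to s, followed by T, is uncovered and directed. By Lemma 4, s → T is invariant. ∎

### B.5. Proof of Theorem 3

**Sufficiency.** Assume R∗. Let M be a canonical completion with PAG Q, core C and companion G. By Lemma 2(a), P and Q have the same adjacencies at T. We must show that the circles persist.

Take an edge x ∘–∗ y at T and put A = hull(Z(y)). The set Up(y) is ancestral in every member and contains Z(y). Thus A ⊆ Up(y).

Apply Lemma 5(b) to G and A, and let u → v be a touched edge. Since u ∈ Up(y)∖A, it is not a gate, so u ∈ C. If v is not a gate, then v ∈ C. If v is a gate, then u ∉ Z(y) forces u ∘–∘ v in P. Lemma 2(b) gives u ∈ D, so its child v is again in C.

All changes therefore lift to M. Since x ∉ A and y ∈ A, some member of Q has an arrowhead at x on this edge. Some member also has a tail there. If the edge is x ∘→ y, then M itself has x → y. If it is x ∘–∘ y, the same argument with x and y exchanged produces x → y. So Q has a circle at x.

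**Necessity.** Members of P are completions. Assume, therefore, that every completion has the local structure shown in P. We derive R∗.

First we observe:

> (†) P has no uncovered path w ∘–∘ ⋯ ∘–∘ u ∘–∗ T from a gate w, where w = u is allowed.

Otherwise, choose a canonical member in which w is a root. The path is directed in it. Anchoring w makes u → T invariant and changes the local structure.

Call a circle component *gated* if it contains a gate. By (†), the component of T is not gated. Choose a canonical G in which every gated component has a gate as its root. Anchor all these roots to obtain a completion W.

Fix an edge x ∘–∗ y at T. By assumption, some MAG W′ equivalent to W has an arrowhead at x on this edge. Let A₀ be the set of ancestors of y in W′ that lie in B. Then x ∉ A₀. The set A₀ is ancestral in W′[B], so it is closed.

Let w be the root of a gated component contained in Up(y). By Lemma 1, w is an ancestor of y in G. A shortest directed path is uncovered, so Lemma 4 puts w and all its parents in G into A₀. Using Lemma 1 again gives:

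> (‡) If u → v or u ∘→ v, and v lies in a gated component contained in Up(y), then u ∈ A₀.

Let L be the piece of B∖A₀ containing x. We claim that L has no gate. If it had one, then x ≠ T, so y = T and T ∈ S_L. Take a shortest path in L from the gate to a neighbor u of T. The edge between u and T has a circle at u, so appending T contradicts (†).

Let A₁ be the union of A₀ and the gated components contained in Up(y), with L removed. Then Z(y) ⊆ A₁ and x ∉ A₁. It remains to show that A₁ is closed.

Condition H1 follows from (‡) and the closedness of A₀. For H2, suppose u ∘–∗ a with u ∉ A₁ and a ∈ A₁∖A₀. By (‡), the edge is ∘–∘. Then u lies in the same gated component as a, so u ∈ L. Since a ∉ A₀, also a ∈ L, a contradiction. Hence any walk violating H2 for A₁ has both ends in A₀, and it would violate H2 for A₀.

Thus hull(Z(y)) ⊆ A₁, and x ∉ hull(Z(y)). ∎

### B.6. Proof of Theorem 4

Suppose x ∘–∗ y and Up(y) has no gate. Then Z(y) = {y}. In a member with an arrowhead at x on this edge, the ancestors of y form a closed set that omits x. So this edge does not violate R∗.

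Step 4 can therefore always be carried out, and it enlarges D. The algorithm terminates, and Theorem 3 gives both remaining claims. The completions used in the necessity proof add four vertices per anchor, which proves Remark 2. ∎

### B.7. Proof of Theorem 5

Let φ be a nonempty 3-CNF formula with three distinct variables in each clause. Add a new variable z, and form φ′ by adding the literal ¬z to every clause.

*Prescribed marginals.* A *chain triple* (u, m, v) is a set of three vertices whose only separation is that of u and v given m.

- For each variable x, create a chain triple (x⁰, x, x¹).
- For each clause, with variables x₁, x₂, x₃ and x₄ = z, create vertices a, c₁, c₂, c₃ and chain triples (x₁, c₁, c₂), (x₂, c₂, c₃), (x₃, c₃, x₄).
- In each clause, prescribe that the pair {a, c₁} is dependent. Prescribe that each pair {a, x_j^β} is independent, where β is the value of x_j that falsifies its literal.

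*Realization.* Take a satisfying assignment of φ′ and select a true literal in each clause. In every triple, give m an edge into one end, and join m to the other end by a fork with a new common parent. Let each x point to the vertex of its assigned value. Let the cᵢ point so that the directed path from c₁ reaches the selected variable. Add a → c₁.

Each variable gadget and each clause gadget is a tree, and different gadgets share only variable vertices x. The ancestors of a prescribed set include at most one variable vertex, so they induce a forest. In each triple, the path between the ends passes through m and has no collider. So the triple has the prescribed model. Each a is a source whose only descendant of the form x^β makes its selected literal true. So the pairs also have the prescribed models.

*Turning the marginals into blankets.* List the prescribed sets as O₁, …, O_k. Add a complete binary tree of depth h = ⌈log₂ k⌉, directed away from its root e. For each i, add a sink dᵢ whose parents are Oᵢ and its own leaf of the tree. With ρ = h + 4, add

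z⁰ → t_ρ → ⋯ → t₁ → T and t₁ → g ← e.

Let D consist of T, g, the t_j, the tree and the dᵢ. This is the ball of radius ρ around T, and each of its blankets has at most five vertices. These blankets meet the gadgets only in a single set Oᵢ or in {z⁰}. The tree is independent of the gadgets, and each dᵢ is a sink and a child of all of Oᵢ. Hence the blankets and their m-separations do not depend on the assignment. They can be written down in polynomial time.

Setting z = 0 and selecting ¬z in every clause always gives a DAG producing these data. It has a V-structure at z, whose arrowhead propagates along z → z⁰ → ⋯ → T. Its local structure is t₁ → T.

*If φ is satisfiable,* use a satisfying assignment with z = 1. Then z⁰ has a single parent o, which is a source. Reversing the path o → z⁰ → ⋯ → T preserves all V-structures. The local structure is t₁ ∘–∘ T, so the data do not determine it.

*If φ is unsatisfiable,* take any MAG producing the data. In a chain triple, m is an ancestor of u or v, because some collider-free path between u and v exists and must contain m. In each clause, c₁ is therefore an ancestor of some x_j. It is not an ancestor of a falsifying vertex x_j^β, since a would then be dependent on that vertex.

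Assign to each variable x a value β such that x is an ancestor of x^β. By the preceding paragraph, this assignment satisfies φ′. It must set z = 0, so z is an ancestor of z⁰.

By Lemma 2(a), applied to each blanket, the data fix the adjacencies at D. They also fix the unshielded non-colliders at t₁, …, t_ρ along the path from T to z⁰, and the collider at g. Suppose T ∗→ t₁. Then t₁ → ⋯ → t_ρ → z⁰. Any other parent of z⁰ would lie in the blanket {t_{ρ−1}, z⁰} of t_ρ, and g is not a parent of t₁. So all ancestors of z⁰ lie on this path, which excludes z. This is a contradiction.

Every MAG producing the data therefore contains t₁ → T. The local structure is determined if and only if φ is unsatisfiable. ∎
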